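# Peak Power in Information-Constrained Control of Distributed Systems: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon LQG control of a network with independent Gaussian disturbances, one-step communication delays and quadratic power constraints on the inputs. When the constraints hold in expectation, a linear controller is known to be optimal. We ask by what factor the budgets must be enlarged if they are to hold on the trajectory itself, almost surely or with high probability, while most of the optimal cost reduction is kept. For every connected graph we determine the worst-case factor over plants, costs and constraints, up to absolute constants. It is governed by the optimal cost $\Phi$ of a facility location problem on the graph. Until the violation probability is exponentially small in $\Phi$, no controller improves on the worst-case order achieved by the linear one. For almost sure constraints, a nonlinear controller with several coordinators attains the optimal order. If the budgets are not enlarged, the worst-case fraction of the cost reduction that can be kept is of order $\Phi^{-1/2}$.

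## I. INTRODUCTION

Actuators in a networked system often draw on common resources, such as a supply line or a power source. The rating of such a resource limits the load actually placed on it, whereas stochastic control designs usually limit the expected load. Communication delays make the difference harder to bridge, because a decision maker must act before it learns how much the others are drawing.

The problem with expected power constraints is well understood. The centralized case is solved by covariance selection in [3]. Building on partial nestedness [5], linear decisions are shown in [4] to remain optimal for Gaussian teams with convex quadratic constraints. Causevic, Ugo Abara and Hirche [1] treat one-step delays through a coordinator and multipliers computed offline, and extend the method to any number of subsystems in [2]. Their information decomposition is related to the unconstrained solution in [6]. All these controllers produce Gaussian inputs, so every nonzero load exceeds any finite rating with positive probability.

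For hard constraints, centralized feedback from saturated noise is proposed in [7], and computable lower bounds on the cost of decentralized problems are given in [8]. In static quadratic optimization, replacing pointwise constraints by second-moment constraints loses a factor logarithmic in their number [9]. To our knowledge, the corresponding loss under communication delays has not been determined.

The main contribution of this paper is to determine it for the model of [1] with constraints on the inputs. Let there be $N$ players, $M$ constraints per time step and horizon $T$. Suppose that a fraction $\varepsilon\le1/4$ of the optimal cost reduction may be lost, and that the constraints may fail with total probability $\delta\le1/100$. We prove that the worst-case enlargement of the budgets is of order

$$\min\{\,L+\ln(1/\delta),\ \ \Phi+N\ln(1/\varepsilon)\,\}.$$

Here $L$ is of order $\ln(2MT)$, capped at the number of scalar noise variables, and $\Phi$ is an explicit graph quantity. For scalar local noise and $N,T\ge L$, it is of order $N$ on a complete graph, $N\ln(2L)$ on a bounded-degree expander and $N\sqrt L$ on a chain. The lower bound holds against all nonlinear policies. It uses plants whose dimensions and cost weights may grow with the problem size.

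Three ideas are borrowed from other fields. The radii defining $\Phi$, and the greedy choice of coordinators, come from facility location [10], [11]. One lower bound uses sample spaces that are uniform on neighborhoods [12], and another uses soft covering [13]. We prove the versions we need.

Section II states the problem. Section III places the coordinators and constructs the controller. Section IV constructs the hard instances and proves the main theorem, and Section V concludes.

## II. PROBLEM SETTING

Let $\mathcal G$ be a connected undirected graph on the players $1,\dots,N$, with neighbor sets $\mathcal N_i$ and distances $d_{ij}$. The subsystems obey

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+w_i(k).\tag{1}$$

The vectors $x_i(0)$ and $w_i(k)$ are mutually independent, centered and Gaussian. Each has a covariance of rank at most $\nu$, where $\nu\ge1$. As in [1], an admissible input $u_i(k)$ is a measurable function of

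$$\mathcal I^i_k=\mathcal I^i_{k-1}\cup\{x_i(k),u_i(k-1)\}\cup\bigcup_{j\in\mathcal N_i}\mathcal I^j_{k-1},\qquad \mathcal I^i_0=\{x_i(0)\}.$$

With $z=(x,u)$, the cost is

$$J(u)=\mathrm E\Big[\sum_{k=0}^{T-1}z(k)^\top Qz(k)+x(T)^\top Q_Tx(T)\Big],$$

where $Q,Q_T\succeq0$ and $Q_{uu}\succ0$. Given $W_a\succeq0$ and $p^a_k\ge0$, the average power constraints are

$$\mathrm E[u(k)^\top W_au(k)]\le p^a_k,\qquad 1\le a\le M,\quad 0\le k<T.\tag{2}$$

The peak power constraints with headroom $\lambda$ are

$$u(k)^\top W_au(k)\le\lambda\,p^a_k\quad\text{for all }a\text{ and }k.\tag{3}$$

Only inputs are constrained, since a state driven by Gaussian noise cannot be bounded almost surely.

Let $J^0=J(0)$ and let $J^*$ be the optimal cost under (2). Let $J^{\rm pk}$ be the infimum of the cost when (3) holds almost surely with $\lambda=1$. Then $J^*\le J^{\rm pk}\le J^0$. We fix $(\mathcal G,T,M,\nu)$ and call any choice of the remaining data, including the local dimensions, an *instance*.

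**Definition 1.** The *required headroom* $H(\varepsilon,\delta)$ is the infimum of those $\lambda$ for which every instance has an admissible policy that satisfies (3) with probability at least $1-\delta$ and

$$J(u)-J^*\le\varepsilon\,(J^0-J^*).\tag{4}$$

The *relaxation gap* $\Gamma$ is the supremum of $(J^0-J^*)/(J^0-J^{\rm pk})$ over instances with $J^0>J^*$.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions.

It is convenient to work with scalar noise variables. Write each of $x_j(0),w_j(0),\dots,w_j(T-2)$ as a matrix of full column rank times a standard Gaussian vector. List the coordinates of these vectors, $\nu$ per time step, as $\xi_{j,1},\dots,\xi_{j,\nu T}$. If a rank is below $\nu$, the missing coordinates are set to zero and omitted from all sums.

We call $v=(j,q)$ a *source*. It appears at time $t(q)=\lceil q/\nu\rceil-1$, and it is *known* to player $i$ at time $k$ if $t(q)+d_{ij}\le k$. A family $(\eta_v)$ is *local* if each $\eta_{j,q}$ is a square-integrable function of the sources known to $j$ at time $t(q)$. By the triangle inequality, any player who knows $\xi_v$ can then compute $\eta_v$.

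The first two parts of the next lemma are standard [4]–[6].

**Lemma 1.**

*i. An input is admissible if and only if each $u_i(k)$ is a measurable function of the sources known to $i$ at time $k$.*

*ii. The value $J^*$ is attained by a linear policy $u^*=\sum_vK_v\xi_v$.*

*iii. Let $\eta$ be local, and suppose that for some $\theta_v\in[1-\varepsilon,1]$,*

$$\mathrm E[\eta_v\xi_{v'}]=\mathrm E[\eta_v\eta_{v'}]=\theta_v\mathbf 1\{v=v'\}.\tag{5}$$

*Then $u=\sum_vK_v\eta_v$ is admissible and satisfies (2) and (4).*

*Proof.* By induction on $k$, the set $\mathcal I^i_k$ is a function of the sources known to $i$ at time $k$. Conversely, let $t+d_{ij}\le k$. Then $\mathcal I^i_k$ contains $x_j(t)$. For $t\ge1$ it also contains $u_j(t-1)$ and $x_l(t-1)$ for $l\in\mathcal N_j\cup\{j\}$, so (1) determines $w_j(t-1)$. This proves *i*.

Stacking the dynamics gives $J(u)=\text{const}+\mathrm E\|F_0\xi+F_1u\|^2$. The matrix $F_1$ is injective: at the first time a deterministic input is nonzero, its forced state response is zero, and $Q_{uu}\succ0$. Hence policies of finite cost are square integrable.

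For such a policy set $K_v=\mathrm E[u\xi_v]$. By independence, $\sum_vK_v\xi_v$ is admissible. Its difference from $u$ is uncorrelated with $\xi$, so passing to it increases neither the cost nor the left side of (2). The remaining problem in $(K_v)$ is coercive with a nonempty closed feasible set, which proves *ii*.

For $s=(a,k)$ put $G_{s,v}=W_a^{1/2}K_v(k)$ and $p_s=p^a_k$, so that

$$\sum_v\|G_{s,v}\|^2\le p_s.\tag{6}$$

Under (5), with any values $\theta_v$, the average power is $\sum_v\theta_v\|G_{s,v}\|^2$. Likewise $J^0-J(u)=\sum_v\theta_v\Delta_v$, where the numbers $\Delta_v$ do not depend on $\eta$ and sum to $J^0-J^*$. Deleting one source from $u^*$ preserves feasibility, so $\Delta_v\ge0$ by optimality. This proves *iii*. ∎

## III. INFORMATION DECOMPOSITION

### A. Placement of Coordinators

Put $\ell_{ij}=\nu d_{ij}$ and

$$L=\min\big\{N\nu T,\ \max\{1,\lfloor\log_4(MT)\rfloor\}\big\}.$$

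Thus $MT\ge4^L$ if $L\ge2$, and $MT<4^{L+1}$ if $L<N\nu T$.

**Definition 2.** The *information radius* $\rho_j$ is the largest integer $\rho\in[1,\nu T]$ with

$$\sum_{i=1}^N(\rho-\ell_{ij})_+\le L.\tag{7}$$

We set $\Phi=\sum_j\rho_j$.

For $\nu=1$, the left side of (7) counts the sources that player $j$ learns during its first $\rho$ time steps.

**Lemma 2.** *The radii satisfy $\rho_j\ge\rho_i-\ell_{ij}$, and $\max\{N,L/2\}\le\Phi\le NL$. There is a set $\mathcal C$ of players, empty if $L=N\nu T$, with the following properties:*

- *$|\mathcal C|L\le2\Phi$;*
- *every $j$ with $\rho_j<\nu T$ has some $c(j)\in\mathcal C$ with $\ell_{j,c(j)}\le2\rho_j$.*

*Proof.* The first claim follows by summing $(\rho_i-\ell_{ij}-\ell_{lj})_+\le(\rho_i-\ell_{li})_+$ over $l$. Clearly $1\le\rho_j\le L$.

Let $\mathcal B_j=\{i:\ell_{ij}\le\rho_j\}$. Go through the players with $\rho_j<\nu T$ in order of nondecreasing radius. Put $j$ in $\mathcal C$ if $\mathcal B_j$ is disjoint from the balls already chosen. A rejected ball $\mathcal B_j$ meets a chosen ball $\mathcal B_c$ with $\rho_c\le\rho_j$, so $\ell_{jc}\le2\rho_j$.

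For $c\in\mathcal C$, maximality of $\rho_c$ and the first claim give

$$L<\sum_{i\in\mathcal B_c}(\rho_c+1-\ell_{ic})\le2\sum_{i\in\mathcal B_c}\rho_i.$$

Summing over the disjoint balls yields $|\mathcal C|L\le2\Phi$. In particular $\Phi\ge L/2$ if $\mathcal C\neq\emptyset$, while $\Phi=N\nu T\ge L$ otherwise. If $L=N\nu T$, all radii equal $\nu T$ and $\mathcal C=\emptyset$. ∎

### B. A Peak-Limited Control Law

We use two Gaussian estimates. If $X$ is a centered Gaussian vector with $\mathrm E\|X\|^2\le\sigma^2$, and $\chi^2_h$ is a sum of $h$ squared independent standard Gaussians, then

$$\mathrm P(\|X\|^2>\beta\sigma^2)\le\sqrt2\,e^{-\beta/4},\qquad \mathrm P\big(\chi^2_h>2h+4\ln(1/\mu)\big)\le\mu.\tag{8}$$

Both follow from $\mathrm E\,e^{\chi_1^2/4}=\sqrt2$ and Markov's inequality. For the first, one also applies Jensen's inequality in an eigenbasis of the covariance.

We also use Lévy's inequality [14]: the partial sums $S_1,\dots,S_n$ of independent symmetric random vectors satisfy $\mathrm P(\max_l\|S_l\|>b)\le2\,\mathrm P(\|S_n\|>b)$.

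**Proposition 1.** *For every instance and $0<\varepsilon\le1/4$, some admissible policy satisfies (2) and (4), and satisfies (3) for every noise realization with*

$$\lambda=131\,\Phi+32\,N\ln(1/\varepsilon).$$

*Proof.* We keep the gains $K_v$ and replace some sources by zero.

*Construction.* A player with $\rho_j<\nu T$ joins the cluster $\mathcal V_c$ of $c=c(j)$. For such a player put $\ell_j=\ell_{j,c(j)}$ and $h_j=2\ell_j+1$. The other players form a set $\mathcal V_0$ and have $h_j=\nu T$. In both cases $h_j\le5\rho_j$. Put

$$\mu=\varepsilon^2/6,\qquad b_j=2h_j+4\ln(1/\mu),\qquad\beta=4\ln(3MT/\mu).$$

Each player first applies a test to its own recent sources:

$$\zeta_{j,q}=\xi_{j,q}\,\mathbf 1\Big\{\sum_{q-h_j<q'\le q}\xi_{j,q'}^2\le b_j\Big\}.$$

Indices outside $[1,\nu T]$ are omitted. For any interval $I$ of at most $h_j$ indices, the test at the last index in $I$ with $\zeta_{j,q}\ne0$ shows that

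$$\sum_{q\in I}\zeta_{j,q}^2\le b_j.\tag{9}$$

For $c\in\mathcal C\cup\{0\}$ put $\sigma_{s,c}^2=\sum_{j\in\mathcal V_c}\sum_q\|G_{s,(j,q)}\|^2$ and $\bar b_c=\sum_{j\in\mathcal V_c}b_j$. Coordinator $c\in\mathcal C$ monitors the sums

$$S_{s,c}(r)=\sum_{j\in\mathcal V_c}\ \sum_{q\le r-\ell_j}G_{s,(j,q)}\,\zeta_{j,q},\qquad r=0,1,\dots$$

Let $r_c$ be the first $r$ at which $\|S_{s,c}(r)\|^2>\beta\sigma_{s,c}^2$ for some $s$, with $r_c=\infty$ if there is none. Define

$$\eta_{j,q}=\zeta_{j,q}\,\mathbf 1\{q\le r_c+\ell_j\}\quad(j\in\mathcal V_c),\qquad \eta_{j,q}=\zeta_{j,q}\quad(j\in\mathcal V_0),$$

and apply $u=\sum_vK_v\eta_v$.

*Locality and moments.* The event $\{q\le r_c+\ell_j\}$ is determined by the sums with $r\le q-\ell_j-1$. These involve only sources $(i,q')$ with $q'+\ell_i+\ell_j<q$, and hence with $q'+\nu d_{ij}<q$. Such sources are known to $j$ at time $t(q)$, so $\eta$ is local.

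Moreover, $\eta_{j,q}$ is odd in $\xi_{j,q}$ and otherwise depends only on sources with index below $q$. Take distinct $v=(j,q)$ and $v'=(j',q')$ with $q\ge q'$. Changing the sign of $\xi_v$ changes the sign of $\eta_v$ and leaves $\xi_{v'}$ and $\eta_{v'}$ unchanged. All cross moments in (5) therefore vanish. Since $\eta_v\in\{0,\xi_v\}$, the identities (5) hold with $\theta_v=\mathrm E\eta_v^2\le1$.

*Cost.* By (8), a given local test fails with probability at most $\mu$. Now condition on all magnitudes $|\xi_v|$, which fixes the outcomes of the local tests. Order the terms $G_{s,v}\xi_v$ of cluster $c$ by placing the retained ones first, according to $q+\ell_j$, and the rejected ones last. Every $S_{s,c}(r)$ is a partial sum in this order.

Apply Lévy's inequality, remove the conditioning, and use (8) for the full Gaussian sum. A union bound over $s$ gives

$$\mathrm P(r_c<\infty)\le2\sqrt2\,MT\,e^{-\beta/4}\le\mu.$$

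By Cauchy–Schwarz, $1-\theta_v=\mathrm E[\xi_v^2\mathbf 1\{\eta_v\ne\xi_v\}]\le\sqrt{3\cdot2\mu}=\varepsilon$. Lemma 1 now gives admissibility, (2) and (4).

*Peak power.* If $r_c<\infty$, the contribution of cluster $c$ to $W_a^{1/2}u(k)$ is

$$S_{s,c}(r_c-1)+\sum_{j\in\mathcal V_c}\ \sum_{|q-r_c|\le\ell_j}G_{s,(j,q)}\,\zeta_{j,q}.$$

By (9) and Cauchy–Schwarz, its norm is at most $\sigma_{s,c}(\beta^{1/2}+\bar b_c^{1/2})$. The same bound holds if $r_c=\infty$. The contribution of $\mathcal V_0$ has norm at most $\sigma_{s,0}\bar b_0^{1/2}$. Cauchy–Schwarz over the clusters, together with (6), gives

$$u(k)^\top W_au(k)\le p_s\Big(2|\mathcal C|\beta+2\sum_jb_j\Big).$$

If $\mathcal C\ne\emptyset$, then $MT<4^{L+1}$, so $\ln(18MT)\le6L$. Lemma 2 gives $2|\mathcal C|\beta\le96\Phi+16N\ln(1/\varepsilon)$. Finally, $2\sum_jb_j\le20\Phi+15N+16N\ln(1/\varepsilon)$ and $N\le\Phi$. ∎

## IV. LIMITS OF PEAK-CONSTRAINED CONTROL

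### A. Construction of Hard Instances

The lower bounds use early decisions, made while each player has seen few relevant sources. Put

$$\alpha_j=\lceil\rho_j/4\rceil,\qquad\mathcal S=\{(j,q):q\le\alpha_j\},\qquad n_0=|\mathcal S|\ge\Phi/4.$$

The *view* $D_i$ is the set of sources in $\mathcal S$ known to player $i$ at time $t(\alpha_i)$.

**Lemma 3.** *Every view has at most $L$ elements, and every source lies in the views of at most $L$ players.*

*Proof.* Let $(j,q)\in D_i$ with $j\neq i$. Then $t(q)+d_{ij}\le t(\alpha_i)$. This forces $\alpha_i>\nu$ and

$$q+\ell_{ij}\le\nu\lceil\alpha_i/\nu\rceil\le2\alpha_i-2<\rho_i/2.$$

Hence $q\le\rho_i-\ell_{ij}$ and, by Lemma 2, $\rho_j>\ell_{ij}$. Both conclusions also hold for $j=i$. The first gives $|D_i|\le L$, by (7) for player $i$. The second shows that every $i$ with $(j,q)\in D_i$ contributes at least one to the sum (7) for player $j$. ∎

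The next result turns tests on these early decisions into power constraints for a time-invariant plant.

**Proposition 2.** *Let $\mathcal A\subseteq\mathcal S$ have $n\ge1$ elements, and let $g^1,\dots,g^R\in\mathbb R^{\mathcal A}$ with $1\le R\le\max\{1,MT/2\}$.*

*i. If $\lambda>H(\varepsilon,\delta)$, $\varepsilon'>\varepsilon$ and $\delta'>\delta$, there is a local $\eta=(\eta_v)_{v\in\mathcal A}$ with $\mathrm E\|\eta-\xi_{\mathcal A}\|^2\le\varepsilon'n$ such that, with probability at least $1-\delta'$,*

$$|\langle g^r,\eta\rangle|\le\sqrt\lambda\,\|g^r\|\quad\text{for all }r.\tag{10}$$

*ii. There is a local $\eta$ that satisfies (10) almost surely with $\lambda=1$, and for which $\mathrm E\langle\xi_{\mathcal A},\eta\rangle\ge n/(2\Gamma)$.*

*Proof.* Give player $j$ the input $u_j=(e_j,f_j,y_j)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R^M$. Its state is a shift register with $T+1$ cells, each of the dimension of $u_j$. At each step the cells shift and $u_j(k)+w_j(k)$ is written into the first one. The noise is standard Gaussian in the first $\nu$ coordinates of that cell and zero elsewhere, and $x_j(0)$ has the same law. The plant is controllable and its state matrix is nilpotent.

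For $v=(j,q)$, let $\eta_v$ be coordinate $q-\nu t(q)$ of $f_j(t(q))$. Let $e_v$ be the same coordinate of $e_j(t(q)-1)$, or zero if $t(q)=0$. The family $\eta$ is local under every policy of finite cost. The terminal state contains all $\xi_v+e_v$, all $\eta_v$ and all $y_j(k)$.

Call $s=(a,k)$ a *slot* if $k\ge\lceil T/4\rceil-1$. There are at least $3MT/4$ slots, and none precedes any of the times $t(\alpha_j)$. Assign to each slot a vector $g(s)$ from the list, so that every vector is used. Define $W_a$ by

$$u^\top W_au=\Big(\sum_jy_{j,a}\Big)^2.$$

Put $p_s=\|g(s)\|^2$ on slots and $p_s=n$ elsewhere. For $\kappa\ge1$, take the cost

$$\begin{aligned}J=\mathrm E\Big[&\sum_{v\in\mathcal A}(\eta_v-\xi_v-e_v)^2+\kappa\sum_{\text{slots }s}\sum_j\Big(y_{j,a}(k)-\sum_{q:(j,q)\in\mathcal A}g_{j,q}(s)\,\eta_{j,q}\Big)^2\\&+\sum_k\big(\kappa\|e(k)\|^2+\kappa^{-1}\|f(k)\|^2+\kappa^{-1}\|y(k)\|^2\big)\Big].\end{aligned}$$

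The first line is a terminal cost and the second is a time-invariant stage cost.

Here $J^0=n$. Choose $e=0$, $\eta=\xi_{\mathcal A}$, the values of $y$ that cancel the second term, and zero for all remaining inputs. This policy is admissible and satisfies (2), so $J^*\to0$ as $\kappa\to\infty$. Writing $Y_s=\sum_jy_{j,a}(k)$, Cauchy–Schwarz gives for every policy

$$\mathrm E\|\eta-\xi_{\mathcal A}\|^2\le(1+\kappa^{-1})J,\qquad \mathrm E\sum_{\text{slots }s}\big(Y_s-\langle g(s),\eta\rangle\big)^2\le NJ/\kappa.\tag{11}$$

For *i*, fix $\lambda_1\in(H(\varepsilon,\delta),\lambda)$. For each $\kappa$ some policy has $J\le J^*+\varepsilon n$ and, with probability at least $1-\delta$, satisfies $|Y_s|\le\sqrt{\lambda_1}\|g(s)\|$ on all slots. For large $\kappa$, (11) and Markov's inequality give the claim.

For *ii*, choose policies that satisfy (3) almost surely with $\lambda=1$ and have $J\le n-(n-J^*)/\Gamma+1/\kappa$. By (11), their families $\eta$ have a weak limit in $L^2$ along some sequence $\kappa\to\infty$. Along it, $Y_s$ converges weakly to $\langle g(s),\eta\rangle$. Locality and the bounds $|Y_s|\le\|g(s)\|$ define closed convex sets, so they pass to the limit. Weak lower semicontinuity gives

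$$n-2\,\mathrm E\langle\xi_{\mathcal A},\eta\rangle\le\mathrm E\|\eta-\xi_{\mathcal A}\|^2\le n-n/\Gamma.\qquad∎$$

**Remark 1.** These plants have $A_{ij}=0$. To obtain physical coupling on every edge, append to each subsystem two noise-free scalar states, each with its own penalized input, and let the first drive the second state of each neighbor. The proof is unchanged.

### B. Optimal Headroom

We use the convention $\ln(1/0)=\infty$.

**Theorem 1 (Peak versus average input power).** *For every connected graph and all $T,M,\nu\ge1$, the following hold with absolute constants.*

*i. For $0<\varepsilon\le1/4$ and $0\le\delta\le1/100$,*

$$H(\varepsilon,\delta)\asymp\min\{\,L+\ln(1/\delta),\ \ \Phi+N\ln(1/\varepsilon)\,\}.$$

*The first order is achieved by the linear policy $u^*$, and the second by the policy of Proposition 1.*

*ii. $\Gamma\asymp\sqrt\Phi$.*

*Proof of i.* If $L<N\nu T$, then by (8) and a union bound, $u^*$ needs headroom at most $4\ln(\sqrt2MT/\delta)\le13L+4\ln(1/\delta)$. If $L=N\nu T$, then (6) gives $u^*(k)^\top W_au^*(k)\le p_s\|\xi\|^2$, so $2L+4\ln(1/\delta)$ suffices by (8). Together with Proposition 1, this proves the upper bound. For the lower bound, fix $\lambda>H(\varepsilon,\delta)$.

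*Step 1: an event that no player can detect in time.* Put $m=2L-1$ and choose $\mathcal A\subseteq\mathcal S$ of size

$$n=\min\{n_0,\ m+\lfloor\log_2(1/(100\delta))\rfloor\}.$$

Following the idea of [12], we assign vectors $\gamma_v\in\mathbb F_2^m$ to the sources $v\in\mathcal A$ so that those in any one view are linearly independent. Give distinct basis vectors to the first $\min\{m,n\}$ sources and continue greedily. By Lemma 3, each new vector must avoid at most $L$ subspaces of dimension at most $L-1$. This is possible because $L2^{L-1}<2^m$.

Consider the set of sign vectors

$$\mathcal K=\big\{\big((-1)^{\gamma_v\cdot\omega}\big)_{v\in\mathcal A}:\omega\in\mathbb F_2^m\big\},\qquad|\mathcal K|=2^{\min\{m,n\}}.$$

If $L\ge2$, then $|\mathcal K|\le MT/2$, so $\mathcal K$ is an allowed list in Proposition 2. If $L=1$, then $\mathcal K=\{\pm(1,\dots,1)\}$, and a list with one vector imposes the same conditions (10).

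The event $\Omega=\{\operatorname{sign}\xi_{\mathcal A}\in\mathcal K\}$ has probability $2^{-(n-m)_+}\ge100\delta$. Take $\eta$ from Proposition 2 with $\varepsilon'=0.26$ and $\delta'=0.011\,\mathrm P(\Omega)$.

Conditionally on $\Omega$, the signs on $\mathcal A$ are uniform on $\mathcal K$. By linear independence, their restriction to any view is uniform on all sign patterns. They remain independent of the magnitudes and of the sources outside $\mathcal A$, whose law does not change. Therefore *each pair $(\xi_v,\eta_v)$ has the same law with and without the conditioning*.

Let $X=\sum_{v\in\mathcal A}\operatorname{sign}(\xi_v)\,\eta_v$. Estimating term by term gives

$$\mathrm E[X\mid\Omega]\ge n\big(\sqrt{2/\pi}-\sqrt{\varepsilon'}\big)\ge0.28n,\qquad \mathrm E[X^2\mid\Omega]^{1/2}\le\sum_v\|\eta_v\|_{L^2}\le1.51n.$$

On $\Omega$, condition (10) implies $X\le\sqrt{\lambda n}$, and it fails with conditional probability at most $0.011$. Cauchy–Schwarz gives $0.28n\le\sqrt{\lambda n}+1.51\sqrt{0.011}\,n$. Hence

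$$\lambda\ge n/100\gtrsim\min\{\Phi,\ L+\ln(1/\delta)\}.\tag{12}$$

*Step 2: simultaneous large initial states.* Suppose that $\varepsilon\le1/50$. Put $\psi=\max\{\varepsilon,2\delta\}\le1/50$, and let $n\ge1$ be the largest integer at most $N$ with $\psi^n\ge2\delta$. Define $b$ by $\mathrm P(\xi_{1,1}\ge b)=\psi$. Then $b\ge2$, and the standard Gaussian tail estimate gives

$$\psi\ge\frac{b\,e^{-b^2/2}}{\sqrt{2\pi}\,(1+b^2)}\ge e^{-b^2}.$$

Apply Proposition 2 to $\mathcal A=\{(j,1):j\le n\}$ and the single vector $(1,\dots,1)$, with $\varepsilon'=1.1\varepsilon$ and $\delta'=0.501\psi^n$. Let $\Omega'$ be the event that $\xi_v\ge b$ for all $v\in\mathcal A$. At time zero each player knows only its own sources. Conditioning on $\Omega'$ multiplies their density by at most $1/\psi$, so

$$\mathrm E\Big[\Big(\sum_{v\in\mathcal A}(\eta_v-\xi_v)\Big)^2\,\Big|\,\Omega'\Big]\le\frac{n\cdot\varepsilon'n}{\psi}\le1.1n^2.$$

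Given $\Omega'$, this sum exceeds $1.5n$ in absolute value with probability below $0.49$, and (10) fails with probability at most $0.501$. On an outcome where neither happens, $\sqrt{\lambda n}\ge n(b-1.5)\ge nb/4$. By the choice of $n$ and $\psi$,

$$\lambda\ge\frac{n\ln(1/\psi)}{16}\ge\frac1{32}\min\{N\ln(1/\varepsilon),\ \ln(1/(2\delta))\}.\tag{13}$$

If $N\ln(1/\varepsilon)\le4\Phi$, then (12) is the required bound. Otherwise $\varepsilon<e^{-4}<1/50$, because $\Phi\ge N$, and (13) applies. Also $\lambda\gtrsim L$ by (12) and Lemma 2. Averaging this bound with (13) completes the proof. ∎

*Proof of ii.* For $\varepsilon=1/4$, Proposition 1 gives a policy $u$ with headroom $\lambda=176\Phi$. The policy $u/\sqrt\lambda$ satisfies (3) with headroom one. By convexity it reduces the cost by at least $\tfrac34(J^0-J^*)/\sqrt\lambda$. Thus $\Gamma\le18\sqrt\Phi$.

For the lower bound we first simplify the family $\eta$ given by Proposition 2.*ii*. Replace it by $\mathrm E[\eta\mid\xi_{\mathcal S}]$, and then by its odd part $(\eta(\xi)-\eta(-\xi))/2$. Both operations preserve locality, (10) and $\mathrm E\langle\xi_{\mathcal A},\eta\rangle$. Now $\eta_{j,q}$ is symmetric and depends only on $\xi_{D_j}$.

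Suppose that the list contains the indicator vector of a set $\mathcal U$ on which the $\eta_v$ are independent. Essential suprema of independent variables add, so

$$\sum_{v\in\mathcal U}\|\eta_v\|_{L^\infty}\le\sqrt{|\mathcal U|}.\tag{14}$$

If $L\le3$, take $\mathcal A=\mathcal U=\{(j,1):j\le N\}$. Then $N/(2\Gamma)\le\mathrm E\langle\xi_{\mathcal A},\eta\rangle\le\sqrt N$, which suffices because $\Phi\le3N$.

Let now $L\ge4$. We use a soft covering argument. Put $R_0=4^{L-1}$ and draw independent standard Gaussian vectors $g^1,\dots,g^{R_0}\in\mathbb R^{\mathcal S}$. For $D\subseteq\mathcal S$, let

$$\varphi_{g,D}(x)=\prod_{v\in D}\sqrt2\,\exp\big(x_v^2/2-(x_v-g_v/\sqrt2)^2\big).$$

This is the density of $\mathcal N(g_D/\sqrt2,I/2)$ relative to $\mathcal N(0,I)$. For independent standard Gaussian $g$ and $\xi$, and for $v\in D$,

$$\mathrm E_g[g_v\varphi_{g,D}(x)]=x_v/\sqrt2,\qquad\mathrm E_{g,\xi}[g_v^2\varphi_{g,D}(\xi)^2]=3\cdot2^{|D|}.\tag{15}$$

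Indeed, weighting one pair $(g_v,\xi_v)$ by its factor gives a standard Gaussian pair with correlation $1/\sqrt2$. Weighting it by the squared factor gives twice a centered Gaussian law in which $g_v$ has variance $3$.

For $v=(j,q)\in\mathcal S$ define

$$Z_v(x)=\frac1{R_0}\sum_{r=1}^{R_0}g^r_v\,\varphi_{g^r,D_j}(x)-\frac{x_v}{\sqrt2}.$$

By (15), the mean of $\|Z_v\|_{L^2}^2$ over the draw is at most $3\cdot2^L/R_0=12\cdot2^{-L}$. By Markov's inequality we can fix a draw with

$$\sum_{v\in\mathcal S}\|Z_v\|_{L^2}^2\le36\cdot2^{-L}n_0,\qquad\frac1{R_0}\sum_r\|g^r\|^2\le3n_0.$$

The set $\mathcal A=\{v:\|Z_v\|^2_{L^2}\le72\cdot2^{-L}\}$ then has $n\ge n_0/2$ elements.

Say that $(i,q)$ and $(j,q')$ conflict if $D_i\cap D_j\neq\emptyset$. By Lemma 3 and $\alpha_j\le L$, a source conflicts with at most $L^3$ sources, itself included. Greedy coloring splits $\mathcal A$ into at most $L^3$ classes, within which distinct sources do not conflict.

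Take as the list the indicator vectors of these classes and the restrictions $g^r_{\mathcal A}$. Its length is at most $L^3+4^{L-1}\le4^L/2\le MT/2$. Let $\eta$ be the corresponding simplified family. Its entries are independent within each class, so (14) gives

$$\sum_{v\in\mathcal A}\|\eta_v\|_{L^\infty}\le L^3\sqrt{n_0}.$$

The inequality $\langle g^r_{\mathcal A},\eta\rangle\le\|g^r\|$ holds almost surely, and hence also under the equivalent law $\mathcal N(g^r/\sqrt2,I/2)$. Integrating under that law and averaging over $r$ gives

$$\frac1{\sqrt2}\,\mathrm E\langle\xi_{\mathcal A},\eta\rangle+\sum_{v\in\mathcal A}\mathrm E[\eta_vZ_v]\le\sqrt{3n_0}.$$

The sum has absolute value at most $\sqrt{72}\,L^32^{-L/2}\sqrt{n_0}\lesssim\sqrt{n_0}$. Therefore $n/(2\Gamma)\le\mathrm E\langle\xi_{\mathcal A},\eta\rangle\lesssim\sqrt{n_0}$, and $\Gamma\gtrsim\sqrt{n_0}\gtrsim\sqrt\Phi$. ∎

**Corollary 1.** *We have $H(1/4,0)\asymp\Gamma^2\asymp\Phi$. If $\nu\ge L$, then $\Phi=NL$ on every graph. If $\nu=1$ and $N,T\ge L$, the orders are as follows, with constants in the expander case depending on the degree and the expansion.*

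| Graph | Order of $\Phi$ |
|---|---|
| Complete graph | $N$ |
| Bounded-degree expander | $N\ln(2L)$ |
| Square grid | $NL^{1/3}$ |
| Chain or ring | $N\sqrt L$ |

*Proof.* The first claim follows from Theorem 1 and $\Phi\ge N$. If $\nu\ge L$, then (7) gives $\rho_j=L$.

If $\nu=1$, the left side of (7) is the sum of the sizes of the balls of radii $0,\dots,\rho-1$ around $j$. On the complete graph the ball of radius one has size $N$. On an expander, ball sizes grow exponentially until they reach $N/2$. On the grid and the chain or ring, the ball of radius $r$ has size of order $\min\{N,(r+1)^2\}$ and $\min\{N,r+1\}$, respectively. Solving (7) gives the table. ∎

### C. Interpretation of the Controller Structure

The quantity $\Phi$ measures the cost of the best placement of coordinators. Define

$$F=\min_{\mathcal C}\Big\{L|\mathcal C|+\sum_j\min\{\nu T,\ 1+\nu\,d(j,\mathcal C)\}\Big\},\qquad d(j,\emptyset)=\infty.$$

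As in [11], $\Phi/2\le F\le5\Phi$. The upper bound is Lemma 2. For the lower bound, use $\rho_j\le\nu T$ for the players charged $\nu T$. For the others, sum $\rho_j\le(\rho_c-\ell_{jc})_+ +2\ell_{jc}$ over the players nearest to $c$ and apply (7).

Thus each coordinator needs a reserve of order $L$, because it cannot count on its load being offset by other clusters. Each player needs a reserve for the disturbances it acts on before a stop decision can reach it. The two-player architecture of [1] uses one coordinator. On a chain with $\nu=1$ and $N,T\ge L$, the optimal order for peak constraints is attained with one coordinator for about every $\sqrt L$ players.

Part *ii* also limits the duality approach of [1]. Deterministic multipliers give the same dual function for (2) and for (3) with $\lambda=1$. By weak duality, that function never exceeds $J^*$. For almost sure constraints, every choice of offline multipliers therefore overstates the attainable cost reduction by a factor of order at least $\sqrt\Phi$ on the hard instances.

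## V. CONCLUSIONS

For distributed LQG control with one-step delays and input power constraints, we determined the worst-case price of replacing average limits by peak limits, up to absolute constants and on every connected graph. In the range of Theorem 1, the optimal linear controller has the best possible order of headroom as long as $\ln(1/\delta)\le\Phi+N\ln(1/\varepsilon)$. Beyond that point, the same gains combined with local tests and stop decisions attain the optimal order with no violations.

The results are worst-case statements. The hard instances have growing local dimensions and large cost weights, so a fixed or well-conditioned plant may need less headroom. Performance is measured relative to the zero input, so a strongly unstable plant calls for a small $\varepsilon$. Sharp constants and bounds for restricted classes of plants remain open.
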